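# Uniform or Twin: The Exact Worst-Case False Positive Rate of a Partition with Many Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

The BnB change detector of Hooi and Faloutsos raises an alarm when shallow trees separate two adjacent windows. How often can this happen when nothing has changed? Which data makes it happen most? We study i.i.d. windows of size $w$ and a partition into $K$ cells that is independent of them. For all sufficiently large $K$, we show that the worst case is (a) *explicit:* for every $w$, each maximizing cell distribution has the form $(a,a,b,\dots,b)$, so the best possible false positive bound is the maximum of a polynomial in one variable; (b) *discontinuous:* the uniform distribution is the unique maximizer until $w=K(\ln K+\ln\ln K+\frac74-\ln 2+o(1))$, where about half of the mass jumps into two cells; (c) *attainable:* given enough initialization data, the random cuts of online BnB come arbitrarily close to it, for any number of trees.

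## 1 Introduction

What is the most misleading stream that contains no change? A nonparametric detector must control its false alarms on every distribution, so the answer determines the best guarantee it can have.

BnB [7] scores a time tick by the depth at which random trees separate the $w$ points before it from the $w$ points after it. At depth $\lambda$, a tree has at most $K=2^\lambda$ cells. Theorem 6.2 of [7] bounds the probability of separation without a change by $2^{K/2-w}$. We ask where improvements to this bound must stop.

**Informal Problem 1. (Worst-Case Stream)**

- ***Given*** *a window size and a number of cells;*
- ***Find*** *the distribution under which two independent windows are most likely to share no cell.*

The birthday problem suggests that the answer is always the uniform distribution. This is right for a long range of window sizes, and then it abruptly fails.

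We make three contributions:

1. **Exact Worst Case:** For large $K$ and every $w$, all maximizers lie in one explicit one-parameter family (Theorem 5.1).
2. **Phase Transition:** We locate the failure of the uniform distribution to within $o(K)$, and find the asymptotics of the maximizer and the maximum beyond it (Theorem 5.1).
3. **Limit on Improvement:** No false positive bound for online BnB that covers all distributions and initialization sizes can go below this maximum. When $2w\ge K$, the maximum also bounds the rate of any forest independent of the windows, up to a relative error exponentially small in $K$ (Theorem 5.2).

## 2 Related Work

**Partition-Based Change Detection.** Hooi and Faloutsos [7] introduced separation depth, and gave upper bounds on the false positive rates of trees and forests. They give no matching lower bound.

**Birthday Problems.** A single sample is most likely to have no repeated value under the uniform distribution [10]. For collisions between two samples, Wendl [13] computed the probability in the uniform case. Nakata [11] proved limit theorems for unequal probabilities, and Galbraith and Holmes [5] studied waiting times.

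**Random Colorings.** Our quantity is the probability that a random coloring of the complete bipartite graph with sides of size $w$ is proper. Fadnavis showed that uniform colors are optimal for claw-free graphs [4], and for graphs of maximum degree $\Delta$ when $K>4\cdot10^4\Delta^4$ [3]. Here these results cover $w\le2$ and $w$ up to order $K^{1/4}$. We show that the true range is $w\sim K\ln K$.

**Missing Mass.** The closest result in form is due to Berend and Kontorovich [1], whose problem amounts to samples of sizes $t$ and $1$. Their maximizer is uniform until $t=K+(1+o(1))\sqrt{2K}$, and then has one heavy atom. Their objective is a sum of one-cell terms, which ours is not.

**Methods.** Averaging two probabilities is the classical route to the birthday inequality. Conditioning independent counts and applying a local limit theorem is standard for random allocations [9]. We combine these two ideas to turn approximate optimality into exact optimality.

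## 3 Problem Definition

Table 1 lists our notation.

*Table 1: Symbols.*

| Symbol | Meaning |
|---|---|
| $w$, $n=2w$ | Window size; number of points in both windows |
| $K$, $L=\ln K$ | Number of cells; its logarithm |
| $\mu=n/K$ | Mean number of points per cell |
| $p$, $u$ | A distribution on the cells; the uniform one |
| $\nu=L+\ln(L/2)$ | Solution of $Ke^{-\nu}=2/L$ |
| $\mu_*=2\nu+7/2$, $w_*=K\mu_*/2$ | Critical values of $\mu$ and $w$ |

Draw a left and a right window, each consisting of $w$ independent samples from $p$. They are *separated* if no cell contains points of both. Let $F(p)$ be the probability of separation. Cells may have probability zero.

**Problem 1. (Worst-Case False Positive Rate)**

- ***Given*** *$K$ and $w$;*
- ***Output*** *$F^*(K,w)=\max_pF(p)$ and the distributions attaining it.*

The *separation depth* of a binary partition tree is the first depth whose cells separate the windows, capped at $d_{lim}+1$. BnB uses $N$ trees, with separation depths $\mathrm{sep}_1,\dots,\mathrm{sep}_N$. Thresholding its change score is the same as thresholding their mean $\overline{\mathrm{sep}}$.

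The online variant BnBO builds its trees from an initialization set. Each cut is the mean of two uniform points in the node's data range along a random coordinate. On an i.i.d. stream, the trees are thus independent of all later windows. We assume this independence throughout.

## 4 Illustrative Example

Take $w=15$, the default in [7], and depth 2, so that $K=4$. Let $p=(\alpha,\alpha,\beta,\beta)/2$ with $\alpha+\beta=1$. Formula (5.2) below gives
$$\begin{aligned}4^wF(p)={}&4+4(1-\alpha^2)^w+4(1-\beta^2)^w+2(4\alpha\beta)^w-8\alpha^w-8\beta^w\\&-8(2\alpha\beta)^w+2\alpha^{2w}+2\beta^{2w}+8(\alpha\beta)^w .\end{aligned}$$

| $p$ | $4^{15}F(p)$ |
|---|---|
| $(.25,.25,.25,.25)$ | 6.106 |
| $(.35,.35,.15,.15)$ | 5.081 |
| $(.43,.43,.07,.07)$ | 6.161 |

The rate falls as we leave the uniform distribution, and then climbs above its starting value.

To see why, think of separation as assigning each cell to one window. An assignment contributes most when each side receives mass very close to $1/2$. With many equal cells, few assignments are that well balanced. With two heavy cells and many light ones, about half are: those that put the heavy cells on opposite sides. The light cells supply almost $2^{K-2}$ different patterns while hardly disturbing the balance. They need only be large enough to be occupied, which brings in the coupon collector scale $K\ln K$.

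## 5 Proposed Worst Case

### 5.1 Twin Distributions

**Definition 1. (Twin Distribution)** *A twin distribution is a permutation of $(a,a,b,\dots,b)$, where $1/K\le a\le1/2$ and $b=(1-2a)/(K-2)$. The choice $a=1/K$ gives $u$.*

**Theorem 5.1.** *There is a $K_0$ such that for all $K\ge K_0$ and all $w\ge1$, every maximizer of $F$ is a twin distribution. Moreover, fix $\eta>0$, and recall that*
$$w_*=K\left(\ln K+\ln\ln K+\tfrac74-\ln2\right).$$
*For $K$ sufficiently large in terms of $\eta$:*

*(a) If $w\le w_*-\eta K$, then $u$ is the only maximizer.*

*(b) If $w\ge w_*+\eta K$, then every maximizer has $a=\frac12-\frac{K\ln K}{4w}+o(1)$, and*
$$F^*(K,w)=(1+o(1))\,\frac{2^{K-1}4^{-w}}{\sqrt{1+K\ln^2K/(2w)}} .$$
*The error terms tend to zero as $K\to\infty$, uniformly in $w$.*

We prove this in Section 6. Across the transition, $a$ jumps from $1/K$ to about $1/4$. In range (b), the true rate is within a factor $O(\sqrt{\ln K})$ of the square of the bound in [7].

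### 5.2 Evaluating the Rate

Let $f_x(s,t)=e^{xs}+e^{xt}-1$. For any $z>0$, call $x_k=zp_k$ the *load* of cell $k$. Separation means that each cell holds points of at most one window, so the multinomial formula gives
$$F(p)=w!^2z^{-n}\,[s^wt^w]\prod_kf_{x_k}(s,t).\tag{5.1}$$
Expanding the product gives a sum over ordered pairs of disjoint sets of cells:
$$F(p)=\sum_{\mathcal A\cap\mathcal B=\emptyset}(-1)^{K-|\mathcal A|-|\mathcal B|}\,p(\mathcal A)^wp(\mathcal B)^w .\tag{5.2}$$
For a twin distribution there are only $O(K^2)$ distinct terms. Thus for $K\ge K_0$, the rate $F^*$ is exactly the maximum of an explicit polynomial in $a$.

A second formula has only nonnegative terms. Let $\epsilon_1,\dots,\epsilon_K$ be independent fair signs, and put $Y=\sum_k\epsilon_kp_k$. Given the signs, draw the left window from $p$ conditioned on the plus cells, and the right window from $p$ conditioned on the minus cells. Let $\mathcal E$ be the number of empty cells.

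**Lemma 5.1.** *With terms having $|Y|=1$ read as zero,*
$$\Phi(p):=4^w2^{-K}F(p)=E\left[(1-Y^2)^w2^{-\mathcal E}\right].$$

*Proof.* Call a sign vector consistent with the windows if all left points are in plus cells and all right points are in minus cells. For unconditioned windows this has probability $4^{-w}(1-Y^2)^w$. Separated windows are consistent with exactly $2^{\mathcal E}$ sign vectors, and other windows with none. ∎

### 5.3 From Cells to Forests

**Theorem 5.2.** *Let $1\le\lambda\le d_{lim}$ be an integer and $K=2^\lambda$. Suppose that the $2w$ points are i.i.d. and independent of the $N$ trees.*

*(a) Each tree satisfies $P(\mathrm{sep}_k\le\lambda)\le F^*(K,w)$.*

*(b) If $2w\ge K$, then $P(\overline{\mathrm{sep}}\le\lambda)\le\big(1+2(K+1)2^{-K/8}\big)F^*(K,w)$.*

*(c) For every $N$ and $\eta>0$, there are a one-dimensional i.i.d. stream and an initialization size for which BnBO has $P(\max_k\mathrm{sep}_k\le\lambda)\ge F^*(K,w)-\eta$.*

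*Proof.* For (a), condition on the tree.

For (b), the indicator of $\overline{\mathrm{sep}}\le\lambda$ is at most $\frac1N\sum_k(\lambda+1-\mathrm{sep}_k)_+$. By (a), its expectation is at most $\sum_{j=1}^\lambda F^*(2^j,w)$. Lemma 5.1 gives $\Phi\le1$, so the terms with $j<\lambda$ total at most $2^{K/2+1}4^{-w}$. For $p=u$ we have $P(Y=0)\ge1/(K+1)$ and $E[\mathcal E\mid Y=0]=K(1-2/K)^w\le K/e$. Jensen's inequality therefore gives
$$F^*(K,w)\ge2^{K-K/e}4^{-w}/(K+1).$$
The claim follows since $1/2-1/e>1/8$.

For (c), choose $p$ with full support and $F(p)\ge F^*-\eta/2$. Place its masses on the $K$ points $\sum_{j=1}^\lambda b_j\vartheta^j$, where $b_j\in\{0,1\}$ and $\vartheta$ is small. A large initialization set contains all these points with probability as close to 1 as we wish. In a node holding exactly the points with given $b_1,\dots,b_{j-1}$, the gap between $b_j=0$ and $b_j=1$ fills a fraction $1-O(\vartheta)$ of the range. Hence all trees isolate all $K$ points at depth $\lambda$, with probability $1-O(NK\vartheta)$. Given this event, all trees separate the windows with probability $F(p)$. ∎

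## 6 Theoretical Analysis

We consider sequences of instances with $K\to\infty$, and sort $p_1\ge p_2\ge\cdots$. Positive constants $c,C$ may change from line to line. We write $o_P$ for "little-o in probability". We use four published facts.

- **(F1)** Multinomial counts $n_k$ satisfy $E\prod g_k(n_k)\le\prod Eg_k(n_k)$ for nonnegative nondecreasing $g_k$ [8].
- **(F2)** If $g$ is 1-Lipschitz and $G$ is a centered Gaussian of variance $\sum y_k^2$, then $|Eg(\sum\epsilon_ky_k)-Eg(G)|\le\max|y_k|$ [6].
- **(F3)** If $y_1,\dots,y_j>\tau>0$, then $\sum\epsilon_ky_k$ lies in any given interval of length $\tau$ with probability at most $j^{-1/2}$ [2].
- **(F4)** Independent centered variables satisfy $E(\sum X_k)^8\le C\big((\sum EX_k^2)^4+\sum EX_k^8\big)$ [12].

Section 6.1 locates the maximizers approximately for long windows. Section 6.2 gives a test for exact optimality, which Sections 6.3 and 6.4 apply.

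### 6.1 Locating the Transition

In this subsection, assume $\mu\ge L+2\ln L$. Use loads $x_k=np_k$, and put $y_k=\sqrt n\,p_k$ and $\tau=K^{-1/10}$. A cell is *light* if $y_k\le\tau$, and *heavy* if $y_k>1/\tau$. Define
$$\Lambda=\sum_ke^{-x_k},\quad V=\sum_{\text{light}}y_k^2,\quad R=\sqrt{1+V},\quad B=\sum_{\text{not light}}\epsilon_ky_k,\quad\Theta=Ee^{-B^2/2R^2}.$$

**Lemma 6.1.** *Uniformly in $p$,*
$$(1-\Lambda/2)\,\Theta/R-O(\tau)\le\Phi(p)\le e^{-\Lambda/2}\,\Theta/R+O(\tau).$$

*Proof.* Put $S=\sqrt n\,Y$. Signs with $|S|>L$ contribute at most $e^{-L^2/2}$ to each of $\Phi(p)$ and $Ee^{-S^2/2}$. Fix signs with $|S|\le L$. Then $(1-Y^2)^w=e^{-S^2/2}+O(L^4/n)$.

Cell $k$ is empty with probability $q_k=(1-2p_k/(1+\epsilon_kY))^w$. If $x_k\le3L$, then $\ln q_k=-x_k+O(L^2/\sqrt n)$. Otherwise both $q_k$ and $e^{-x_k}$ are at most $K^{-2}$. Hence $q:=\sum q_k=(1+O(\tau))\Lambda+O(1/K)$. Also,
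$$1-q/2\le E[2^{-\mathcal E}\mid\epsilon]\le\prod_k(1-q_k/2)\le e^{-q/2}.$$
The first inequality uses $2^{-j}\ge1-j/2$ for integers $j\ge0$. The second uses (F1) for each window.

The right side is $e^{-\Lambda/2}+O(\tau)$. If $\Lambda\le2$, the left side is $1-\Lambda/2+O(\tau)$; otherwise the lemma's lower bound is trivial. Finally, (F2) lets us replace the light part of $S$ by a Gaussian of variance $V$. Integrating it out gives $Ee^{-S^2/2}=\Theta/R+O(\tau)$. ∎

The two competing values of $\Phi$ will be
$$U=(1+\mu)^{-1/2}\quad\text{and}\quad M=m(\nu),\qquad\text{where }\ m(t)=\frac{\exp(-Ke^{-t}/2)}{2\sqrt{1+t^2/\mu}} .$$

**Lemma 6.2.** *(a) We have $\max_{t\ge0}m(t)\sim M\sim\frac12(1+L^2/\mu)^{-1/2}\ge cL^{-1/2}$. If $\mu\le3L$, then $\max m=M(1+o(1/L))$.*

*(b) If $U\ge M(1-o(1/L))$, then $\mu\le\mu_*+o(1)$. If $M\ge U(1-o(1/L))$, then $\mu\ge\mu_*-o(1)$.*

*Proof.* (a) We minimize $\varphi(t)=-2\ln(2m(t))=Ke^{-t}+\ln(1+t^2/\mu)$. Its derivative $-Ke^{-t}+2t/(\mu+t^2)$ is negative on $[0,L]$. So a minimizer $t^*$ exceeds $L$, and
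$$\varphi(t^*)\ge\ln(1+L^2/\mu)=\varphi(\nu)-o(1).$$
If $\mu\le3L$, then $\varphi(t^*)\le\varphi(\nu)$ forces $t^*\sim L$. Now $\varphi'(t^*)=0$ gives $Ke^{-t^*}\sim2/L$, so $t^*=\nu+o(1)$. Between these points $\varphi'=O(1/L)$, so $\varphi(\nu)-\varphi(t^*)=o(1/L)$.

(b) The function
$$2\ln(U/M)=\ln4+2/L+\ln(1+\nu^2/\mu)-\ln(1+\mu)$$
decreases in $\mu$. At $\mu=\mu_*+d$, for fixed real $d$, it equals
$$\frac2L-2\ln\frac{\mu}{2\nu}+\ln\Big(1+\frac\mu{\nu^2}\Big)-\ln\Big(1+\frac1\mu\Big)=\frac{2-(\frac72+d)+2-\frac12+o(1)}L=\frac{-d+o(1)}L .$$
Both claims follow. ∎

**Lemma 6.3.** *Let $p$ be a sequence of maximizers, and put $\kappa^2=n+KL^2$.*

*(a) If no cell is heavy, then $\mu\le\mu_*+o(1)$ and $\|p-u\|_1\to0$.*

*(b) If some cell is heavy, then $\mu\ge\mu_*-o(1)$, $\Phi(p)\sim M$, $\Lambda=O(\ln L)$, and*
$$x_1-x_2=o(\kappa),\qquad\sum_{k\ge3}(x_k-L)^2=o(\kappa^2).\tag{6.1}$$

*Proof.* We first apply Lemma 6.1 to two competitors. The twin distribution with $K-2$ loads equal to $\nu$ has two equal heavy cells, of load at least $n/L$, and its other cells are light. It has $\Theta\ge1/2$, $\Lambda\le2/L$ and $V\le\nu^2/\mu$. If $\mu\le3L$, then $u$ has only light cells, with $\Theta=1$, $\Lambda\le L^{-2}$ and $V=\mu$. Therefore
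$$\Phi(p)\ge M(1-O(L^{-2})),\qquad\text{and}\qquad\Phi(p)\ge U(1-O(L^{-2}))\ \text{ if }\mu\le3L.\tag{6.2}$$

For the maximizer, this gives $e^{-\Lambda/2}\Theta/R\ge cL^{-1/2}$. Hence $\Lambda=O(\ln L)$ and $R=O(\sqrt L)$. Suppose $j\ge1$ cells are not light. Summing (F3) over intervals of length $\tau$ gives $\Theta\le CR/(\tau\sqrt j)$, so $j=O(L/\tau^2)\le\tau K$. The cells that are neither light nor heavy thus have total probability at most $j/(\tau\sqrt n)\le\tau$.

(a) The light cells have probability at least $1-\tau$, so Cauchy–Schwarz gives $V\ge(1-\tau)^2\mu$. Thus $\Phi(p)\le U+O(\tau)$. By (6.2) and Lemma 6.2, $\mu\le\mu_*+o(1)$. The second bound in (6.2) now applies, and gives $V\le(1+o(1))\mu$. Hence
$$K\sum_{\text{light}}(p_k-1/K)^2\le V/\mu-2(1-\tau)+1\le o(1).$$
By Cauchy–Schwarz, the light cells contribute $o(1)$ to $\|p-u\|_1$. The others contribute at most $2\tau$.

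(b) Write $B=\epsilon_1y_1+B'$. Since $y_1>1/\tau$ and $R=O(\sqrt L)$,
$$\Theta=\tfrac12Ee^{-(y_1-|B'|)^2/2R^2}+O(\tau)\le\tfrac12+O(\tau).\tag{6.3}$$
Let $t$ be the mean load of the light cells. Convexity gives $\Lambda\ge(1-\tau)Ke^{-t}$ and $V\ge(1-\tau)t^2/\mu$. So
$$e^{-\Lambda/2}/R\le2m(t)+O(\tau).\tag{6.4}$$
Thus $\Phi(p)\le\max m+O(\tau)$. Together with (6.2) and Lemma 6.2, this gives $\Phi(p)\sim M$ and $\mu\ge\mu_*-o(1)$; the latter is trivial when $\mu>3L$.

Since $\Phi(p)\sim M$, the bounds (6.3) and (6.4) force $\Theta\to1/2$ and $e^{-\Lambda/2}/R\sim2M\sim\sqrt n/\kappa$. Therefore
$$|B'|=y_1+o_P(R),\qquad nR^2\le(1+o(1))\kappa^2 .$$

We now find the second heavy cell. Let $g(s)=\min\{R,\,||s|-y_1|\}$, so that $Eg(B')=o(R)$. A centered Gaussian $G$ of any variance has $P(||G|-y_1|\le R)=O(R/y_1)\to0$, so $Eg(G)\sim R$. By (F2), the largest coefficient of $B'$ satisfies $y_2\ge(1-o(1))R$.

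Write $B'=\epsilon_2y_2+B''$. Both $y_2+|B''|$ and $|y_2-|B''||$ equal $y_1+o_P(R)$. Their difference is $2\min\{y_2,|B''|\}$, so $B''=o_P(R)$ and $y_2=y_1+o(R)$. This proves $x_1-x_2=o(\kappa)$.

Since $EB''^4\le3(EB''^2)^2$, the Paley–Zygmund inequality gives $EB''^2=o(R^2)$. Therefore
$$\sum_{k\ge3}x_k^2=n(V+o(R^2))\le KL^2+o(\kappa^2).$$
At most $K\Lambda e^{-\sqrt L}=o(K)$ cells have load below $L-\sqrt L$, so $\sum_{k\ge3}x_k\ge(1-o(1))KL$. Expanding the square proves the rest of (6.1). ∎

### 6.2 A Test for Exact Optimality

Return to general loads $x_k=zp_k$. Let $W_k$ be independent vectors in $\mathbb Z^2$ with generating functions $f_{x_k}(s,t)/f_{x_k}(1,1)$, and let $W=\sum W_k$. With $h(x)=\ln(2-e^{-x})$, formula (5.1) becomes
$$F(p)=w!^2z^{-n}e^z\exp\Big(\sum_kh(x_k)\Big)\,P(W=(w,w)).\tag{6.5}$$

Note that $f_x=(e^{xs}-\frac12)+(e^{xt}-\frac12)$. So $W_k$ is $(A_k,0)$ or $(0,A_k)$, according to an independent fair coin. The law of $A_k$ is Poisson$(x_k)$ with the weight of zero halved, renormalized by $\gamma(x_k)$, where $\gamma(x)=(1-e^{-x}/2)^{-1}$. At load $x$,
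$$EA=\gamma(x)x\in[x,\,x+xe^{-x}],\qquad EA^2=\gamma(x)x(1+x),\qquad\operatorname{Var}A=v(x)x,\tag{6.6}$$
where $v(x)=\gamma(x)\big(1-(\gamma(x)-1)x\big)$. Both $\gamma$ and $v$ are continuous, lie in $[1/2,2]$, and tend to 1 at infinity.

Let $\Pi(r_1,r_2)$ denote a pair of independent Poisson variables with means $r_1,r_2$. All summands below are independent. Define the *curvature* of a random vector $Z$ by
$$\mathcal C(Z)=P(Z=(w,w-2))-2P(Z=(w-1,w-1))+P(Z=(w-2,w)).$$

**Lemma 6.4.** *Suppose $p$ is a maximizer and $x_i>x_j$. Then there are $r_1,r_2\in[x_j,x_i]$ with $r_1+r_2=x_i+x_j$ such that*
$$W'=\Pi(r_1,r_2)+\sum_{k\ne i,j}W_k\qquad\text{satisfies}\qquad\mathcal C(W')\ge0 .$$

*Proof.* Let $\bar x=(x_i+x_j)/2$ and $Q=\prod_{k\ne i,j}f_{x_k}$. We have
$$\begin{aligned}f_{\bar x+d}f_{\bar x-d}={}&e^{2\bar xs}+e^{2\bar xt}+1+e^{(\bar x+d)s+(\bar x-d)t}+e^{(\bar x-d)s+(\bar x+d)t}\\&-2e^{\bar xs}\cosh(ds)-2e^{\bar xt}\cosh(dt).\end{aligned}$$
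Multiply by $Q$ and extract $[s^wt^w]$. The coefficients of $Q$ are nonnegative, so the last two terms contribute a nonincreasing function of $d\ge0$. Since $Q$ is symmetric, the other terms depending on $d$ contribute $2g(d)$, where
$$g(d)=[s^wt^w]\,e^{(\bar x+d)s+(\bar x-d)t}Q$$
is even.

Differentiating twice inserts the factor $(s-t)^2$. So $g''(d)$ is a positive multiple of $\mathcal C(W')$ for $(r_1,r_2)=(\bar x+d,\bar x-d)$. If $g''<0$ throughout $[0,(x_i-x_j)/2]$, then averaging $p_i$ and $p_j$ would strictly increase $F$. ∎

To contradict this, we need a local limit theorem that also gives the curvature. For $k\in\mathbb Z^2$, write $T(k)=k_1+k_2$ and $D(k)=k_1-k_2$.

**Lemma 6.5.** *Let $w\to\infty$ and $Z=\Pi(r,r)+\sum_{k\in J}W_k$. Suppose that $r\ge0$, that the loads in $J$ are uniformly $O(\ln w)$, and that $r+\sum_Jx_k\asymp w$. Put $\sigma^2=\operatorname{Var}T(Z)$ and $\rho^2=\operatorname{Var}D(Z)$. For any random $H\in\mathbb Z^2$ independent of $Z$, put*
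$$\xi=(ET(Z)+T(H)-n)/\sigma,\qquad\zeta=D(H)/\rho .$$

*(a) We have $\pi\sigma\rho\,P(Z+H=(w,w))=Ee^{-(\xi^2+\zeta^2)/2}+o(1)$.*

*(b) If $\xi,\zeta\to0$ in probability, then eventually $\mathcal C(Z+H)\le-w^{-3}$.*

*Proof.* Choose $\ell=O(\ln w)$ that is at least 1 and bounds the loads in $J$. By (6.6), $\sigma^2\asymp w$ and $\rho^2\asymp w+\sum_Jx_k^2=O(w\ell)$. By symmetry, $D(Z)$ is centered and uncorrelated with $T(Z)$.

Split $\Pi(r,r)$ into pairs with means at most 1. The third absolute moments of all summands then total $O(w\ell^2)=o(w^{3/2})$. By Lyapunov's theorem, the standardized pair $(T(Z),D(Z))$ tends to a standard Gaussian vector.

We next bound $\chi(\alpha,\beta)=Ee^{\mathrm i\alpha T(Z)+\mathrm i\beta D(Z)}$ on $|\alpha|+|\beta|\le\pi$. The law of $A_k$ is pointwise at least half of the Poisson$(x_k)$ law. So the factor of $\chi$ from a cell of load $x$ has modulus at most $(1+|\chi_x|)/2\le e^{-(1-|\chi_x|)/2}$, where
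$$\chi_x=\tfrac12\exp\big(x(e^{\mathrm i(\alpha+\beta)}-1)\big)+\tfrac12\exp\big(x(e^{\mathrm i(\alpha-\beta)}-1)\big).$$
Taking the moduli of the two terms gives $1-|\chi_x|\ge cx\min\{1/\ell,\alpha^2+\beta^2\}$. The Poisson pair contributes a factor of modulus at most $e^{-cr(\alpha^2+\beta^2)}$. Hence $|\chi|\le e^{-cw/\ell^2}$ outside the disc $\alpha^2+\beta^2\le\ell^{-2}$, and $|\chi|\le e^{-cw(\alpha^2+\beta^2)}$ inside it.

Inside the disc, the phases of the two terms differ by $2\psi$, where $\psi=x\cos\alpha\sin\beta\in[-1,1]$. Convexity in the two moduli gives
$$|\chi_x|\le\max\{1/2,\cos\psi\}=\cos\psi\le1-cx^2\beta^2.$$
Combining the two bounds, $|\chi|\le e^{-c(\sigma^2\alpha^2+\rho^2\beta^2)}$ inside the disc.

Fourier inversion reads
$$P(Z=k)=\frac1{2\pi^2}\iint_{|\alpha|+|\beta|\le\pi}e^{-\mathrm i\alpha T(k)-\mathrm i\beta D(k)}\chi(\alpha,\beta)\,d\alpha\,d\beta .$$
Taking the second difference $\nabla^2$ in direction $(1,-1)$ multiplies the integrand by $-4\sin^2\beta$. The region outside the disc contributes less than any power of $w$. Inside, rescale $\alpha$ by $\sigma$ and $\beta$ by $\rho$, and apply dominated convergence. Uniformly in $k$, whose standardized coordinates we call $(\xi',\zeta')$, we obtain
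$$\begin{aligned}\pi\sigma\rho\,P(Z=k)&=e^{-(\xi'^2+\zeta'^2)/2}+o(1),\\\pi\sigma\rho^3\,\nabla^2P(Z=k)&=4(\zeta'^2-1)e^{-(\xi'^2+\zeta'^2)/2}+o(1).\end{aligned}$$
Conditioning on $H$ proves (a). Under the hypothesis of (b), it gives $\pi\sigma\rho^3\mathcal C(Z+H)\to-4$. This suffices because $\sigma\rho^3=o(w^3)$. ∎

### 6.3 The Uniform Phase

**Lemma 6.6.** *If $w$ is fixed, every sequence of maximizers is eventually uniform.*

*Proof.* Considering one left and one right point gives $F(p)\le1-\sum p_k^2$. A union bound gives $F(u)\ge1-w^2/K$. So $p_1\to0$.

Take $z=1$, and suppose $p\ne u$ along a subsequence. Each $W_k$ has generating function $1+p_k(s+t-2)+O(p_k^2)$. Hence the vector $W'$ of Lemma 6.4 converges in law to $\Pi(1,1)$. The curvature of this limit is $-2e^{-2}/(w!\,(w-1)!)<0$, a contradiction. ∎

For the rest of this subsection, let $w\to\infty$ and $\mu\le3L$. Choose $x$ with $\gamma(x)x=\mu$, and take $z=Kx\in[w,n]$. Then $x=O(\ln w)$, because $x\le3L$, and $x>1$ implies $K<n$.

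Write $P_p$ for the probability in (6.5). Under $u$ all loads equal $x$, and $ET(W)=n$. Lemma 6.5(a) gives
$$P_u\sim\frac1{\pi\sigma_u\rho_u},\qquad\sigma_u^2=zv(x),\qquad\rho_u^2=z\gamma(x)(1+x).$$
We have $-h''(y)=2e^y/(2e^y-1)^2\ge e^{-y}/2$. So $\delta(y)=h(x)+h'(x)(y-x)-h(y)$ is convex and nonnegative. For a maximizer, (6.5) gives $1\ge P_p\ge P_u\exp\sum_k\delta(x_k)$. Thus, eventually,
$$P_p\ge P_u,\qquad\sum_k\delta(x_k)\le2\ln w .\tag{6.7}$$

Call a sequence *flat* if, for each fixed $\eta>0$, the cells with $|x_k-x|>\eta(1+x)$ have total probability $o(1)$. These cells satisfy $p_k\le(1+1/\eta)|p_k-1/K|$. Hence $\|p-u\|_1\to0$ implies flatness.

**Lemma 6.7.** *If $\mu\le L+2\ln L$, every sequence of maximizers is flat.*

*Proof.* By passing to subsequences, we may assume that $x$ is bounded or tends to infinity. Fix $\eta\in(0,1)$.

If $x$ is bounded, convexity gives $\delta(y)\ge c'(1+y)$ whenever $y\ge0$ and $|y-x|>\eta$. Here $c'>0$ depends only on $\eta$ and the bound on $x$. By (6.7), such cells have total load $O(\ln w)=o(z)$.

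If $x\to\infty$, then every $y\le(1-\eta)x$ satisfies
$$\delta(y)=\int_y^x(t-y)|h''(t)|\,dt\ge ce^{-y}\ge K^{-1+\eta/2}.$$
By (6.7), only $o(K)$ cells have such loads. So $\|p-u\|_1=2\sum(1/K-p_k)_+\le2\eta+o(1)$. Since $\eta$ is arbitrary, $\|p-u\|_1\to0$. ∎

**Lemma 6.8.** *Every flat sequence of maximizers is eventually uniform.*

*Proof.* Otherwise, choose $x_i>x_j$ along a subsequence. Let $J$ consist of the cells $k\ne i,j$ with $|x_k-x|\le\eta(1+x)$, where $\eta\to0$ slowly enough that $\sum_Jx_k\sim z$. Apply Lemma 6.5 with $r=0$ and $H=\sum_{k\notin J}W_k$.

By (6.6) and the properties of $\gamma$ and $v$, we have $\sigma\sim\sigma_u$ and $\rho\sim\rho_u$. So $P_p\ge P_u$ implies $Ee^{-(\xi^2+\zeta^2)/2}\to1$. That is, $\xi,\zeta\to0$ in probability.

Flipping the coin of cell $i$ preserves the law of $H$ and changes $D(H)$ by $2A_i$. Hence $A_i=o_P(\rho)$. By (6.6) and Chebyshev's inequality, $x_i=o(\rho)$, and in particular $x_i=o(w)$.

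Now replace $W_i+W_j$ in $H$ by the pair $\Pi(r_1,r_2)$ of Lemma 6.4. The change in $T(H)$ has mean $O(1)$ and variance $O(x_i)=o(\sigma^2)$. The change in $D(H)$ has mean absolute value $O(x_i)=o(\rho)$. So $\xi,\zeta$ still tend to zero in probability. Lemma 6.5(b) gives $\mathcal C(W')<0$, contradicting Lemma 6.4. ∎

### 6.4 The Twin Phase

**Lemma 6.9.** *In case (b) of Lemma 6.3, $p$ is eventually a twin distribution, with $a=\frac12-\frac{KL}{4w}+o(1)$.*

*Proof.* Take $z=n$. Eventually $\mu\ge2L$, so $\kappa^2\le nL$ and $\sqrt K\kappa\le n$. By (6.1) and Cauchy–Schwarz, $\sum_{k\ge3}x_k=KL+o(n)$. Hence
$$x_1,x_2=(n-KL)/2+o(n)\ge n/5,$$
which gives the stated value of $a$.

Suppose that, along a subsequence, $x_i>x_j$ with either $(i,j)=(1,2)$ or $i,j\ge3$. Let $J$ consist of the cells $k\ge3$ with $k\ne i,j$ and $x_k\le2L$. Let $I=\{3,\dots,K\}\setminus J$. All but at most two cells of $I$ have $x_k>2L$, and hence $x_k\le2(x_k-L)$. So (6.1) gives
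$$\sum_Ix_k^2=o(\kappa^2),\qquad\sum_Ix_k\le4L+\frac1{2L}\sum_Ix_k^2=o(n),\qquad\sum_Jx_k^2=KL^2+o(\kappa^2).$$
Splitting the cells at load $L$ also gives $\sum_kx_ke^{-x_k}\le L\Lambda+L=o(\sqrt n)$.

Write the vector of Lemma 6.4 as
$$W'=H_1+\sum_JW_k+H_0 .$$
Here $H_1$ comes from cells 1 and 2, and $H_0$ comes from $I$. The pair $\Pi(r_1,r_2)$ belongs to whichever part contains $i$ and $j$. By (6.6), $\operatorname{Var}T(H_0)=o(n)$ and $E[D(H_0)^2]=o(\kappa^2)$.

*Claim.* If $H_1$ is replaced by $\Pi(g_1,g_2)$, where $g_1,g_2\in[x_2,x_1]$ and $g_1+g_2=x_1+x_2$, then the curvature is eventually at most $-w^{-3}$.

To see this, apply Lemma 6.5 with $r=x_2$ and $H=\Pi(g_1-x_2,g_2-x_2)+H_0$. Here $\sigma\asymp\sqrt n$ and $\rho\asymp\kappa$. By (6.6), $|E\xi|\le\sum_kx_ke^{-x_k}/\sigma\to0$. Since $x_1-x_2=o(\kappa)$, we also have $\operatorname{Var}\xi\to0$ and $E\zeta^2\to0$. This proves the claim.

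If $(i,j)=(1,2)$, the claim already contradicts Lemma 6.4. Otherwise $H_1=W_1+W_2$. Up to total variation $O(e^{-n/5})$, this is an equal mixture of
$$\Pi(x_1,x_2),\quad\Pi(x_2,x_1),\quad\Pi(x_1+x_2,0),\quad\Pi(0,x_1+x_2).$$
The claim covers the first two components. For each of the last two, $|ED(W')|\ge n/3$.

To bound the fluctuations in those two components, note that $EA_k^8\le C(1+x_k^8)$, and that a Poisson variable of mean at most $n$ has eighth central moment $O(n^4)$. Since $\sum_{k\ge3}x_k^2=O(\kappa^2)$, fact (F4) bounds the eighth central moment of $D(W')$ by $O(\kappa^8)$. Therefore
$$P(|D(W')|\le2)=O(\kappa^8/n^8)=O(L^4/n^4)=o(w^{-3}).$$
The three points defining the curvature all have $|D|\le2$, and curvature is linear in the law. So $\mathcal C(W')\le-\frac12w^{-3}+o(w^{-3})<0$, again contradicting Lemma 6.4. ∎

### 6.5 Proof of Theorem 5.1

Every sequence of maximizers with $K\to\infty$ has a subsequence of one of four kinds:

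1. $w$ is constant.
2. $w\to\infty$ and $\mu<L+2\ln L$.
3. $\mu\ge L+2\ln L$ and no cell is heavy.
4. $\mu\ge L+2\ln L$ and some cell is heavy.

In the first three cases, $\mu\le\mu_*+o(1)$ and eventually $p=u$. This follows from Lemma 6.6 in case 1, from Lemmas 6.7 and 6.8 in case 2, and from Lemmas 6.3(a) and 6.8 in case 3.

In case 4, Lemmas 6.2(a), 6.3(b) and 6.9 show that $\mu\ge\mu_*-o(1)$, that $p$ is eventually a twin distribution, and that both estimates in part (b) hold.

The hypothesis of part (a) is $\mu\le\mu_*-2\eta$, which excludes case 4. The hypothesis of part (b) is $\mu\ge\mu_*+2\eta$, which excludes cases 1–3. If any assertion of the theorem failed, there would be a sequence of counterexamples with $K\to\infty$, and such a subsequence would contradict it. ∎

## 7 Conclusion

We identified the worst case for a partition with many cells that is independent of two i.i.d. windows. Our findings are:

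1. **Exact Worst Case:** For large $K$, one parameter describes the maximizers at every window size.
2. **Phase Transition:** Calibrating against the uniform distribution is exactly right up to $w_*-o(K)$. Beyond $w_*$ it can understate the rate by an unbounded factor. For example, at $w=\lceil K\ln^2K\rceil$, Lemma 6.1 and Theorem 5.1 give $F^*/F(u)\sim\ln K/\sqrt3$.
3. **Limit on Improvement:** With enough initialization data, BnBO approaches $F^*$ for any number of trees, so no smaller bound holds in general.

Our proof gives no explicit value of $K_0$, and it does not cover trees built from the windows being tested. We leave open whether twin distributions are optimal for every $K\ge3$.
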